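# DEPENDENCE OF CONTROL LIMIT REPLACEMENT POLICIES ON THE DISCOUNT FACTOR UNDER NONSTATIONARY DETERIORATION

Claude

*Autonomous unpublished manuscript*

Benyamini and Yechiali gave four monotonicity conditions under which a control limit policy (CLP) is optimal for replacing a system that deteriorates with both state and age. We show that these conditions say very little about how the optimal CLP depends on the discount factor. With stationary data the control limit moves in one direction only. With age-dependent data, $N$ working states and life span $T^*$, a single system can have $C^{1-o(1)}$ different uniquely optimal policies as the discount factor varies. Here $C$ is the number of all CLPs, and both $T^*$ and $N/T^*$ tend to infinity. The exponent is best possible.

We also relax the fourth condition, which compares replacement and operating costs, by an arbitrarily small amount. With an unbounded life span, the discount factors for which no CLP is optimal can then form any finite union of open intervals in $(0,1)$ bounded away from zero. With a finite life span, deciding whether every discount factor admits an optimal CLP is coNP-complete.

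## 1. INTRODUCTION

Structural results in maintenance theory reduce the search for an optimal policy to a class of simple rules. Derman [6] and Kolesar [9] showed that, under increasing failure rate (IFR) assumptions, a Markovian system should be replaced once its state reaches a control limit. Benyamini and Yechiali [3] extended this result to costs and transition probabilities that also worsen with cumulative age.

The conditions of [3] do not involve the discount factor $\alpha$. Its authors observed, however, that when their cost comparison condition (Condition 3.4) is dropped, the form of the optimal policy becomes sensitive to $\alpha$. In their example a CLP is optimal at $0.733$ and $0.735$, but not at $0.734$. They closed by asking for finer conditions to take the place of Condition 3.4. This suggests two possible improvements of their theorem: a description of how the optimal CLP moves with $\alpha$, and an exact, checkable condition for its optimality. We give examples that limit both.

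Smallwood [13] and Hordijk, Dekker, and Kallenberg [7] studied the ranges of $\alpha$ on which the policies of a general Markov decision process are optimal. Quah and Strulovici [12] proved monotonicity in patience for stopping problems. Replacement differs in that stopping restarts the process, whose value itself depends on $\alpha$. Superpolynomial numbers of breakpoints are known in parametric linear and network programming (Murty [11], Carstensen [4]), and Junges et al. [8] give NP upper bounds for reachability in decision processes with a fixed number of parameters. We know of no earlier superpolynomial lower bound on the number of optimal policies, as $\alpha$ varies, in an IFR replacement model. The difficulty is that all costs and transition laws must be ordered in both state and age.

Our construction borrows the idea of repeated folding from Montúfar et al. [10] and Telgarsky [14]. Since probabilities are nonnegative, the folding must be done with nonnegative weights, as in the networks of Amos, Xu, and Kolter [1].

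Section 2 presents the model, and Section 3 treats two cases with few optimal policies. Section 4 prescribes the discount factors at which a decision changes. Section 5 contains the main construction. We use it in Section 6 to count optimal policies, and in Section 7 to examine the cost comparison condition.

## 2. REPLACEMENT-ONLY MODEL

The states are $0,\ldots,N$, where $N$ is failure, and the life span is $T^*\le\infty$. A system at state $i$ and age $t$ may be operated at cost $R_i(t)$, after which it moves to $(j,t+1)$ with probability $P_{ij}(t+1)$. We call this distribution the *row* of $(i,t)$. Alternatively, the system is replaced at cost $B_i(t)$, and a new one is immediately operated at $(0,0)$. Replacement is mandatory at state $N$ and at age $T^*$. Costs are nonnegative and bounded.

The following are Conditions 3.1–3.4 of [3]. Monotonicity is meant in the weak sense.

*Condition 2.1:* $R_i(t)$ and $B_i(t)$ increase in $i$ and $t$.

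*Condition 2.2:* $R_i(t)\le B_i(t)+R_0(0)$ for $i<N$ and $t<T^*$.

*Condition 2.3:* For each $r$, the cumulative probability $\sum_{j\le r}P_{ij}(t)$ decreases in $i$ and $t$.

*Condition 2.4:* $B_i(t)-R_i(t)$ decreases in $i$ and $t$.

When $B$ is constant, Condition 2.4 follows from Condition 2.1.

The *decision pairs* are those with $i<N$ and $0<t<T^*$, and a policy assigns an action to each. It is a CLP if replacement at $(i,t)$ implies replacement at all $(j,s)$ with $j\ge i$ and $s\ge t$. For finite $T^*$ there are $\binom{N+T^*-1}{N}$ CLPs.

Throughout, a policy is *optimal* if it minimizes the infinite-horizon discounted cost from every initial pair, with $0<\alpha<1$. Denote the minimal cost by $V(i,t)$. By Lemma 1 and Theorem 1 of [3], $V$ increases in both arguments under Conditions 2.1–2.3, and some CLP is optimal if Condition 2.4 also holds.

Fix $b\ge\sup B_i(t)$. For a real number $\mu$, consider the equations

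$$
\begin{aligned}
A(i,t)&=\mu-R_i(t)+\alpha\sum_jP_{ij}(t+1)G(j,t+1),\\
G(i,t)&=\begin{cases}\max\{b-B_i(t),\,A(i,t)\}&\text{at decision pairs},\\ b-B_i(t)&\text{where replacement is mandatory.}\end{cases}
\end{aligned}\tag{1}
$$

LEMMA 1: *Assume Conditions 2.1–2.3. Equations (1) have a unique bounded solution, and each $A(i,t)$ increases in $\mu$ with slope between $1$ and $T^*$. Exactly one $\mu$ gives $A(0,0)=b$. For this $\mu$, we have $0\le G\le b$, and $A$ decreases in $i$ and $t$ and is continuous in $\alpha$. Operation is strictly better than replacement if $A(i,t)>b-B_i(t)$, strictly worse under the reverse inequality, and equally good under equality.*

PROOF: The first assertion follows by successive approximation, and it shows that at most one $\mu$ gives $A(0,0)=b$. Put

$$\mu=(1-\alpha)(b+V(0,0)),\qquad G=b+V(0,0)-V.$$

Then $b+V(0,0)-A(i,t)$ is the cost of operating once and continuing optimally. Thus (1) and $A(0,0)=b$ are the optimality equations. The remaining assertions follow from Conditions 2.1 and 2.3 and the monotonicity and continuity of $V$. ■

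Unless stated otherwise, $A$ and $G$ refer to this value of $\mu$.

## 3. STATIONARY AND IRREVERSIBLE DETERIORATION

We begin with two elementary benchmarks. The second is the classical monotone case of optimal stopping [5].

THEOREM 1: *Assume Conditions 2.1–2.4.*

*(a) Suppose that $T^*=\infty$ and the data do not depend on age. If replacement is optimal at a state for $\alpha$, it is optimal there for every $\beta>\alpha$. Hence at most $N+1$ policies are uniquely optimal for some discount factor.*

*(b) Suppose that $T^*<\infty$ and $P_{ij}(t)=0$ for $j<i$. Then there are at most $1+n(n+1)/2$ such policies, where $n=N(T^*-1)$.*

PROOF: (a) Write $W_\alpha(i)=V(i)-V(0)$ and

$$C_\alpha(i)=R_i-R_0+\alpha(P_i-P_0)W_\alpha,$$

where $P_i$ is the row of $i$. For $i<N$ we have $W_\alpha(i)=\min\{B_i,C_\alpha(i)\}$, and $C_\alpha(i)-B_i$ increases in $i$.

Suppose the assertion fails, and let $m$ be the largest state with $C_\beta(m)<B_m$. Then $C_\alpha(m)\ge B_m$. Put $u=W_\beta-W_\alpha$, $v=C_\beta-C_\alpha$ and $d=\max_{i\le j}[u(i)-u(j)]\ge0$. A monotone coupling of the rows gives, for $i\le j<N$,

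$$v(i)-v(j)=\beta(P_i-P_j)u+(\beta-\alpha)(P_i-P_j)W_\alpha\le\beta d.$$

For $i\le m$ we have $u(i)=\max\{v(i),C_\beta(i)-B_i\}$, so $u(i)-u(j)\le\beta d$ when $i\le j\le m$. Since $u(m)<0$ and $u(j)=0$ for $j>m$, this bound holds for all $i\le j$. Therefore $d=0$ and $v(m)\ge v(0)=0$, contradicting $C_\beta(m)<C_\alpha(m)$.

(b) Let $\lambda=(1-\alpha)V(0,0)$ and

$$c(i,t)=\lambda+B_i(t)-R_i(t)-\alpha\sum_jP_{ij}(t+1)B_j(t+1).$$

This function decreases in $i$ and $t$. With $E=G-b+B\ge0$, the saving from operation is $c+\alpha PE$, and $E$ is its positive part at decision pairs. If $c(i,t)>0$, the saving is positive. If $c(i,t)\le0$, backward induction gives $E=0$ at all possible successors, so the saving equals $c(i,t)$. A uniquely optimal policy is thus determined by the cell containing $(\alpha,\lambda)$ in an arrangement of $n$ lines. There are at most $1+n(n+1)/2$ cells. ■

## 4. PRESCRIBING THE DISCOUNT FACTORS

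Theorem 1(a) already fails when the data are constant from age 2 onward.

THEOREM 2: *Let $U=\bigcup_{j=1}^n(a_j,a_j')$, where $0<a_j<a_j'\le1$, and take $N=n+2$ and $T^*=\infty$.*

*(a) There is a problem with constant $B$, satisfying Conditions 2.1–2.4, in which replacement is strictly better than operation at $(1,2)$ exactly when $\alpha\in U$.*

*(b) For every $\delta>0$ there is a problem satisfying Conditions 2.1–2.3, with replacement costs in $[b-\delta,b]$ for some $b>1$, which has no optimal CLP exactly when $\alpha\in U$.*

PROOF: We treat both parts together, taking $\delta=0$ in (a). Define

$$\varphi(\alpha)=\max\Big\{\frac12,\ \max_j\frac{a_j+a_j'-\alpha}{a_ja_j'}\Big\}.$$

Since $\alpha(a+a'-\alpha)-aa'=(\alpha-a)(a'-\alpha)$, a discount factor satisfies $\alpha\varphi(\alpha)>1$ exactly when it lies in $U$. The function $\varphi$ is convex, has at most $n$ corners, and equals $1/2$ beyond $2$. For $\alpha\ge0$ we may therefore write

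$$\varphi(\alpha)=\tfrac12+\sum_{j=1}^nc_j(\beta_j-\alpha)_+,\qquad c_j\ge0,\quad 2\ge\beta_1\ge\cdots\ge\beta_n\ge0.$$

For small $\gamma>0$, put $b=1+\delta+\gamma$ and $m=(1+\delta)/4+\gamma\delta/2$. The data are as follows.

- The replacement cost is $b-\delta$ when $i\le1$ and $t\le2$, and $b$ otherwise.
- At ages 0 and 1, $R_0=R_1=0$ and $R_{j+1}=1+\delta-m\beta_j$ for $1\le j\le n$. At later ages these costs are $0$, $1$ and $b$, respectively.
- States 0 and 1 move to state 0 with probability $1/4$ and to state 1 with probability $\gamma/2$. The pair $(0,0)$ also moves to state $j+1$ with probability $\gamma c_j/m$. All remaining probability, from every state, goes to failure.

For small $\gamma$ these data satisfy Conditions 2.1–2.3.

Solve (1) at the trial value $\mu^*=1+\delta-m\alpha$. Substitution gives $G(0,t)=G(1,1)=1+\delta$ for $t\ge1$, and $A(1,t)=G(1,t)=\delta$ for $t\ge2$. Also $G(j+1,1)=m(\beta_j-\alpha)_+$, so

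$$A(0,0)=1+\delta+\gamma\alpha\varphi(\alpha).$$

This exceeds $b$ exactly when $\alpha\in U$. By Lemma 1, the true solution has $\mu<\mu^*$, or equivalently $A(1,2)<\delta$, exactly on $U$. This proves (a).

Now let $\delta>0$. Outside $U$ we have $A\ge\delta$ at every decision pair with reduced replacement cost. The CLP that replaces exactly where $A<0$ is then optimal.

For every $\alpha$, the bound $G\le b$ gives $b=A(0,0)\le\mu+\alpha b/4+O(\gamma)$. Iterating $A(0,t)\ge\mu+\alpha A(0,t+1)/4$ yields

$$A(1,3)=A(0,3)-1\ge\frac{\mu}{1-\alpha/4}-1\ge\delta-O(\gamma),$$

uniformly in $\alpha$. Choose $\gamma$ so that this is positive. For $\alpha\in U$, every optimal policy then replaces at $(1,2)$ and operates at $(1,3)$, so none is a CLP. ■

This construction spends one state on each interval. We next obtain exponentially many changes from a system of moderate size.

## 5. A SYSTEM THAT CARRIES OUT A COMPUTATION

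A *program* with $w$ registers, $k$ tests per step and $L$ steps is a recursion in a real input $x$. It starts from $Y^0=0\in\mathbb R^{w+k}$, and for $\ell=1,\ldots,L$,

$$
\begin{aligned}
z^\ell&=u^\ell Y^{\ell-1}+Q^\ell(x),\\
Y^\ell&=\big(M^\ell Y^{\ell-1},\ (z^\ell-\theta_1^\ell)_+,\ldots,(z^\ell-\theta_k^\ell)_+\big).
\end{aligned}\tag{2}
$$

The row vector $u^\ell$ and the $w\times(w+k)$ matrix $M^\ell$ are nonnegative, with $u^1=0$ and $M^1=0$. The polynomial $Q^\ell$ has degree at most two, and $\theta_1^\ell\le\cdots\le\theta_k^\ell$. The last $k$ coordinates of $Y^\ell$ are the *outputs* of step $\ell$.

When describing programs, we also allow polynomials of degree at most two as initial register values and as additions to registers. These polynomials propagate linearly and can be absorbed into the $Q^\ell$. Thus a step may test a nonnegative combination of the stored quantities, and then store nonnegative combinations of those quantities and the outputs, adding such polynomials anywhere.

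LEMMA 2: *There is an absolute integer constant $c_0$ with the following property. Given a program and a finite $T^*\ge L+c_0$, there is $\eta\in(0,1)$ such that every $\varepsilon\in(0,1)$ admits a problem with*

$$N=w+kL+3,\qquad B\equiv b=540,$$

*which satisfies Conditions 2.1–2.4 and has distinguished decision pairs $s(\ell,j)$ with these properties.*

*(i) For every $\alpha=1-\varepsilon x\in(0,1)$,*

$$A(s(\ell,j))=\varepsilon^2\eta^\ell(\hat z^\ell-\theta_j^\ell).$$

*Here $\hat Y^0=0$ and, for functions $h_\ell$ with values in $[47,125]$,*

$$
\begin{aligned}
\hat z^\ell&=\alpha u^\ell\hat Y^{\ell-1}+Q^\ell(x)+\varepsilon\eta^{-\ell}x^3h_\ell(\alpha),\\
\hat Y^\ell&=\big(\alpha M^\ell\hat Y^{\ell-1},\ (\hat z^\ell-\theta_1^\ell)_+,\ldots,(\hat z^\ell-\theta_k^\ell)_+\big).
\end{aligned}\tag{3}
$$

*At all other decision pairs $A\ne0$.*

*(ii) For $0<x\le1$, we have $|\hat z^\ell-z^\ell|\le130\,\varepsilon\eta^{-\ell}$.*

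*(iii) For a rational program and rational $\varepsilon$, the number $\eta$ and the problem data are rational and computable in time polynomial in $T^*$ and the input length.*

PROOF: Let $\Lambda\ge1$ bound the row sums of all $M^\ell$ and $u^\ell$, and the absolute values of all thresholds and polynomial coefficients. For a small absolute rational constant $\kappa\in(0,1)$, put

$$\zeta=\frac1{100(w+1+T^*)},\quad \eta=\frac{\kappa\zeta}{\Lambda},\quad \sigma_\ell=\varepsilon^2\eta^\ell,\quad t_\ell=L+2-\ell.$$

**1. The data.** In increasing order, the states are $0$, $1$, then $w$ register states, then blocks $1,\ldots,L$ of $k$ test states each, and finally $N-1$ and $N$. The pair $s(\ell,j)$ is the $j$th state of block $\ell$ at age $t_\ell$. The numbers $a_0^\ell,a_1^\ell,a_2^\ell$ below will have absolute value at most $10^{-3}$.

| Pair $(i,t)$ | $R_i(t)$ | To state 0 | To state 1 | Other moves |
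|---|---|---|---|---|
| $(0,0)$ | $0$ | $2/3$ | $0$ | $1/3$ to $N-1$ |
| $(0,t)$, $t\ge1$ | $0$ | $2/3$ | $0$ | none |
| $(1,t)$ | $32$ | $1/9$ | $5/9$ | none |
| register state $i$ | $32$ | $0.11-(i+t)\zeta$ | $5/9$ | links |
| $s(\ell,j)$ | $485+a_2^\ell+\sigma_\ell\theta_j^\ell$ | $1/12+a_0^\ell$ | $5/9+a_1^\ell$ | links |
| block $\ell$, $t>t_\ell$ | $540$ | $0$ | $0$ | none |
| $(N-1,t)$, $t\le1$ | $180$ | $0$ | $0$ | none |
| $(N-1,t)$, $t\ge2$, and state $N$ | $540$ | $0$ | $0$ | none |

At ages $t<t_\ell$, each state of block $\ell$ has the cost and row of the last register state. All unassigned probability goes to failure.

To define the links, list the $w$ register states followed by the $k$ states of block $\ell-1$, where $2\le\ell\le L$. At age $t_\ell$, the $m$th register state moves to the $r$th state of this list with probability $\eta M^\ell_{mr}$. Each $s(\ell,j)$ moves to it with probability $\eta u_r^\ell$. There are no links at other ages. The links in any row have total probability at most $\kappa\zeta$.

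**2. The conditions.** A register row has cumulative probability $p=0.11-(i+t)\zeta\ge0.1$ at state 0. Its cumulative probabilities at states $1,\ldots,N-1$ lie in $[p+5/9,\,p+5/9+\zeta]$. Raising $i$ or $t$ by one lowers $p$ by $\zeta$, so the register rows are ordered as Condition 2.3 requires. They are all worse than the row of state 1. They are all better than the rows of the pairs $s(\ell,j)$, because $1/12+0.002+\zeta<0.1$.

A test state first copies the last register, is then distinguished at one age, and afterward fails surely. At a fixed age, these three types occur in the same order as the state increases, since $t_\ell$ decreases in $\ell$. At ages 0 and 1 only the first type occurs. Conditions 2.1–2.4 now follow from the table.

**3. The undistinguished pairs.** Put $S_n=\sum_{r=0}^{n-1}(2\alpha/3)^r$ and

$$\mu=\frac{540+60\alpha}{S_{T^*}+\alpha/3}.$$

Since $1\le S_{T^*}<3$, we have $180<\mu<540$. For this $\mu$, (1) gives $A>0$ at pairs with cost $0$, $32$ or $180$, and $A=\mu-540<0$ at pairs with cost $540$. Writing $g_i(t)=G(i,t)$ for $i=0,1$, we obtain

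$$g_0(t)=\mu S_{T^*-t},\qquad g_1(t)=g_0(t)-32\sum_{r=0}^{T^*-t-1}(5\alpha/9)^r.$$

Hence $A(0,0)=\mu S_{T^*}+\alpha(\mu-180)/3=540$. This is therefore the true $\mu$, whatever the numbers $a_r^\ell$ are.

Let $\|f\|$ be the maximum of $|f|,|f'|,|f''|,|f'''|$ over $0\le\alpha\le1$. The functions $\mu,g_0(t),g_1(t)$ have norms bounded by an absolute constant. As $T^*-t\to\infty$, they converge in norm to

$$\bar\mu=\Big(1-\frac{2\alpha}3\Big)\bar g_0,\qquad \bar g_0=\frac{540(9+\alpha)}{(3-\alpha)(3+2\alpha)},\qquad \bar g_1=\bar g_0-\frac{288}{9-5\alpha}.$$

Choose $c_0\ge3$, depending only on $\kappa$, so that the three errors have norm at most $\kappa$ whenever $T^*-t\ge c_0-2$.

The constants in the table were selected to give the identity

$$
e(\alpha):=\bar\mu-485+\alpha\Big(\frac{\bar g_0}{12}+\frac{5\bar g_1}9\Big)=\frac{4455(1-\alpha)^3}{(3-\alpha)(3+2\alpha)(9-5\alpha)},\tag{4}
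$$

which is verified by clearing denominators. It shows that $48\le e(\alpha)/(1-\alpha)^3\le124$.

At $\alpha=1$, the first two derivatives of $\alpha\bar g_0$ are $(648,\,453.6)$, and those of $\alpha\bar g_1$ are $(486,\,48.6)$. These two vectors are linearly independent.

**4. The distinguished pairs.** For register states define $F(i,T^*)=0$ and

$$F(i,t)=\mu-32+\alpha\Big[P_{i0}(t+1)g_0(t+1)+\tfrac59g_1(t+1)+\sum_{j\text{ register}}P_{ij}(t+1)F(j,t+1)\Big].$$

This is $G$ with the contributions of test states omitted, and it does not depend on the $a_r^\ell$. Since $\|\alpha f\|\le4\|f\|$ and $4\kappa\zeta<1/2$, all the norms $\|F(i,t)\|$ are bounded by an absolute constant. Set

$$
\begin{aligned}
Z_\ell=\mu-485-a_2^\ell+\alpha\Big[&(\tfrac1{12}+a_0^\ell)g_0(t_\ell+1)+(\tfrac59+a_1^\ell)g_1(t_\ell+1)\\
&+\eta\sum_{r=1}^wu_r^\ell F(r+1,t_\ell+1)\Big],
\end{aligned}
$$

and let $D_\ell=Z_\ell-e-\sigma_\ell Q^\ell((1-\alpha)/\varepsilon)$.

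The last term is a polynomial in $1-\alpha$ with coefficients at most $\eta\Lambda\le\kappa$ in absolute value. Thus $\|D_\ell\|=O(\kappa)$ when the three numbers $a_r^\ell$ vanish. Here and below the implied constants are absolute.

The requirements $D_\ell(1)=D_\ell'(1)=D_\ell''(1)=0$ are three linear equations in these numbers. By the independence noted above, their matrix is within $O(\kappa)$ of a fixed invertible matrix. For small $\kappa$ they have a solution of size $O(\kappa)$, and with this solution we still have $\|D_\ell\|=O(\kappa)$.

Fix $\kappa$ so that $|a_r^\ell|\le10^{-3}$ and $\|D_\ell\|\le1$. Taylor's theorem and (4) give

$$Z_\ell=\sigma_\ell Q^\ell(x)+(1-\alpha)^3h_\ell(\alpha),\qquad47\le h_\ell\le125.\tag{5}$$

At age $t_\ell$, list the values of $G-F$ at the registers, followed by the values of $G$ in block $\ell$. We claim that this vector is $\sigma_\ell\hat Y^\ell$. Assuming the claim for $\ell-1$, which is unnecessary when $\ell=1$, (1) shows that its register part is $\alpha\eta M^\ell\sigma_{\ell-1}\hat Y^{\ell-1}$. It also gives

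$$A(s(\ell,j))=Z_\ell-\sigma_\ell\theta_j^\ell+\alpha\eta u^\ell\sigma_{\ell-1}\hat Y^{\ell-1}.$$

Together with (5), this proves the claim and (i).

**5. Error and size.** For $0\le x\le1$, induction gives $|Y^\ell|_\infty\le(5\Lambda)^\ell$. The larger of $|\hat z^\ell-z^\ell|$ and $|\hat Y^\ell-Y^\ell|_\infty$, denoted by $E_\ell$, therefore satisfies

$$E_\ell\le\Lambda E_{\ell-1}+\varepsilon\Lambda(5\Lambda)^{\ell-1}+125\,\varepsilon\eta^{-\ell},\qquad E_0=0.$$

As $\eta^{-1}\ge100\Lambda$, (ii) follows by induction.

Finally, the construction uses only the values and first two derivatives of $\mu,g_0,g_1,F$ at $\alpha=1$. The displayed formulas and linear recursions give these as rationals of polynomial length. It remains to solve $L$ linear systems of order three, which proves (iii). ■

Identity (4) has a simple interpretation. It describes a system for which operation and replacement are equally attractive to second order in $1-\alpha$. The decision is then settled by small transition probabilities, which are too small to disturb the IFR ordering.

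A new system does not reach the test states in this construction. The next lemma removes that defect.

LEMMA 3: *In the problem of Lemma 2, replace every row by its mixture with the uniform distribution, giving the latter weight $\tau\in(0,1)$. All transition probabilities become positive, Conditions 2.1–2.4 remain valid, and every $A(i,t)$ changes by at most $540\tau T^*(T^*+1)$, for every $\alpha$.*

PROOF: Mixing with a common distribution preserves Condition 2.3. Hold $\mu$ fixed at first. Since the original $G$ lies in $[0,540]$, backward induction bounds the change in $A$ by $540\tau T^*$. By the slope bounds in Lemma 1, restoring $A(0,0)=540$ changes $\mu$ by at most this amount, and each $A(i,t)$ by at most $T^*$ times as much. ■

## 6. THE NUMBER OF OPTIMAL POLICIES

We now find a program in which the tests have every possible combination of outcomes. Write

$$\Gamma(x)=\big(-x^2,\,-(1-x)^2\big).$$

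LEMMA 4: *For all $k,L\ge1$ there is a program with two registers and the following property. For each $(j_1,\ldots,j_L)\in\{0,\ldots,k\}^L$, there is $x\in(0,1)$ at which every $z^\ell$ exceeds exactly $j_\ell$ of its thresholds and equals none of them.*

PROOF: We use programs that start from the stored pair $(f,g)=\Gamma(x)$ and afterward add only constants. Their test values are continuous functions of the initial pair. Starting from the empty program, we repeatedly put a new step in front.

Let $0<\nu\le1/(2k+2)$, and write $x=1/2+\nu y$ with $0<y<k+1$. Then

$$z:=\frac{g+1/4}{\nu}=y-\nu y^2,\qquad -y^2=\frac{f+g+1/2}{2\nu^2},\qquad -(y-1)^2=-y^2+\frac{g-f}{\nu}-1.$$

Each of these is a constant plus a nonnegative combination of $f$ and $g$. The new step tests $z$ against the thresholds $1,\ldots,k$ and stores

$$f'=-y^2+4\sum_{j\text{ odd}}(z-j)_+,\qquad g'=-(y-1)^2+4\sum_{j\text{ even}}(z-j)_+.$$

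The old program is then run from $(f',g')$.

As $\nu\to0$ with $y$ fixed, $z\to y$. The identity $-(y-j+1)^2+4(y-j)=-(y-j-1)^2$ shows that

$$(f',g')\longrightarrow\Gamma\big(\operatorname{dist}(y,2\mathbb Z)\big).$$

For each outcome of the old program, fix an input $x'\in(0,1)$ realizing it. For each $j\in\{0,\ldots,k\}$, choose $y\in(j,j+1)$ with $\operatorname{dist}(y,2\mathbb Z)=x'$. When $\nu$ is small, the new step has outcome $j$ and the old steps retain their outcomes. Only finitely many strict inequalities are involved, so one $\nu$ serves for all choices. ■

Let $K(N,T^*)$ be the maximum, over problems satisfying Conditions 2.1–2.4, of the number of policies that are uniquely optimal for some discount factor.

THEOREM 3: *For finite $T^*$ and every integer $L$ with $1\le L\le\min\{N-5,\,T^*-c_0\}$,*

$$\Big(1+\Big\lfloor\frac{N-5}{L}\Big\rfloor\Big)^L\le K(N,T^*)\le\binom{N+T^*-1}{N}.\tag{6}$$

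*The lower bound holds with a constant replacement cost and positive transition probabilities. In particular, $2^{n-O(1)}\le K(n,n)\le4^n$, and*

$$K(N,T^*)=\binom{N+T^*-1}{N}^{1-o(1)}\qquad\text{as }T^*\to\infty\text{ and }N/T^*\to\infty.$$

PROOF: A uniquely optimal policy is a CLP, which gives the upper bound.

For the lower bound, apply Lemma 4 with $k=\lfloor(N-5)/L\rfloor$, and add idle registers until $w=N-3-kL$. Fix inputs realizing all $(k+1)^L$ outcomes. By Lemma 2(ii), recursion (3) has the same strict outcomes at these inputs when $\varepsilon$ is small. By Lemma 2(i), the discount factors $1-\varepsilon x$ have distinct, uniquely optimal policies. Lemma 3, with $\tau$ small, preserves these finitely many strict preferences.

For $N=T^*=n$, take $L=n-\max\{5,c_0\}$. For the last assertion, take $L=T^*-c_0$. The logarithms of both bounds in (6) are then $(1+o(1))T^*\log(N/T^*)$. ■

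These policies always operate at state 0, so a new system reaches every decision pair with positive probability. The lower bound therefore also holds when policies are judged only by the cost from $(0,0)$.

## 7. RELAXING THE COST COMPARISON CONDITION

We return to the question of replacing Condition 2.4. For computational statements, a problem is given by the full list of its rational costs and probabilities.

THEOREM 4: *Fix a rational $\delta_0\in(0,1)$. Consider problems that satisfy Conditions 2.1–2.3 and have finite life span, positive transition probabilities, and replacement costs in $[540-\delta_0,540]$.*

*(a) For each $n$ there is such a problem, with $N,T^*=O(n)$ and data of length polynomial in $n$, for which the set of discount factors admitting no optimal CLP has at least $2^n$ connected components.*

*(b) Deciding whether such a problem has an optimal CLP for every $\alpha\in(0,1)$ is coNP-complete.*

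PROOF: **1. Turning a change of sign into a failure of the CLP form.** Take a rational program with $k=2$ and all thresholds zero. Apply Lemma 2 with $T^*=L+c_0$ and $\varepsilon=\eta^L/260$, and put $\sigma=\varepsilon^2\eta^L$. Then apply Lemma 3 with $\tau=\sigma/(1080T^*(T^*+1))$.

The pairs $s(L,1)=(i,2)$ and $s(L,2)=(i+1,2)$ have the same cost and row. Denote their common value of $A$ by $a(\alpha)$. For $\alpha=1-\varepsilon x$,

$$|a(\alpha)/\sigma-\hat z^L|\le\tfrac12\ \text{ always},\qquad |a(\alpha)/\sigma-z^L(x)|\le1\ \text{ if }0<x\le1.\tag{7}$$

Lower $B_j(t)$ by $\delta=\min\{\delta_0,\sigma\}$ for all $j\le i$ and $t\le2$. Conditions 2.1–2.3 remain valid, since the operating costs there are below $500$. Let $A'$ belong to the modified problem.

If $a(\alpha)\ge\delta$, then $A\ge\delta$ at all modified decision pairs. The old solution of (1) thus remains a solution, and the CLP that replaces where $A<0$ is optimal. By the same argument, $A'(i,2)\ge\delta$ implies $A'=A$. Hence $A'(i,2)<\delta$ whenever $a(\alpha)<\delta$.

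Suppose now that $a(\alpha_1)\ge\sigma$ and $a(\alpha_2)<0$. By continuity, at some point strictly between $\alpha_1$ and $\alpha_2$,

$$0<A'(i,2)=A'(i+1,2)<\delta.$$

There every optimal policy replaces at $(i,2)$ and operates at $(i+1,2)$, so no CLP is optimal.

**2. Part (a).** For $x\in[0,1]$, put $\xi_0=x$ and $\xi_{r+1}=\min\{2\xi_r,2-2\xi_r\}$. If $(f,g)=\Gamma(\xi_r)$, then

$$\Gamma(\xi_{r+1})=\big((4f+1)_++(4g+1)_+-1,\ \ 2f+2g+1\big).\tag{8}$$

This update takes two steps and a bounded number of reusable registers. Apply it $n+1$ times and finish with $z^L=2-4\xi_{n+1}^2$.

At $x=j/2^{n+1}$, $1\le j\le2^{n+1}$, this equals $2$ for even $j$ and $-2$ for odd $j$. By (7) and step 1, a CLP is optimal at each even point. Between each odd point and the next even point lies a discount factor with no optimal CLP. This gives $2^n$ components.

**3. Hardness.** Take a Boolean formula in variables $v_1,\ldots,v_n$, with three literals per clause. Use (8) to compute and store $\Gamma(\xi_{4r})$ for $r=1,\ldots,n$. Give $v_r$ the score $-\xi_{4r}^2$, and its negation the score $-(1-\xi_{4r})^2$. Compute

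$$z^L=32\sum_{\text{clauses}}\big(\tfrac78+\text{sum of the three scores}\big)_++(16x-8)_+-2.$$

Arrange that $(16x-8)_+$ is produced at step $L-1$, with $u^{L-1}=0$. The last step combines only outputs of earlier steps, so $Q^L=-2$.

For $x\ge1$, (3) gives

$$\hat z^L\ge8\alpha-2+47\varepsilon x^3\ge2.$$

Indeed, the first term is at least $4$ when $\alpha\ge1/2$. Otherwise $x>1/(2\varepsilon)$, and the third term exceeds $4$. By (7), $a(\alpha)\ge\sigma$ for all $\alpha\le1-\varepsilon$, whatever the formula is.

Suppose the formula is unsatisfiable. Given $x\in(0,1]$, declare $v_r$ true when $\xi_{4r}>1/2$. Some clause has three false literals, each with score at least $-1/4$, so $z^L\ge2$. Thus $a(\alpha)\ge\sigma$ throughout $(0,1)$, and a CLP is always optimal.

Suppose the formula has a satisfying assignment. Four folds map each of $(0,1/16)$ and $(15/16,1)$ onto $(0,1)$. Working backward, choose $x\in(0,1/16)$ so that $\xi_{4r}$ lies in the second interval when $v_r$ is true, and in the first otherwise. Every clause then has a score below $-225/256<-7/8$, and all scores are nonpositive. Hence $z^L=-2$ and $a(1-\varepsilon x)<0$. By step 1, some discount factor admits no optimal CLP.

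The reduction takes polynomial time by Lemma 2(iii).

**4. Membership in coNP.** No CLP is optimal exactly when there are decision pairs $s\le s'$, in the coordinatewise order, with replacement strictly better at $s$ and operation strictly better at $s'$. For if there are none, the upward closure of the pairs where replacement is strictly better defines an optimal CLP.

As in [8], we guess a policy, here together with $s$ and $s'$. Its costs are rational functions of $\alpha$, computable in polynomial time. Its optimality and the two strict preferences form a system of polynomial inequalities in one variable. Solvability of such a system in $(0,1)$ is decidable in polynomial time [2]. ■

For one given $\alpha$, optimality of a CLP can be checked by solving the problem. Theorem 4 concerns conditions which, like those of [3], involve only costs and transition probabilities. Unless P = NP, no such condition checkable in polynomial time is both necessary and sufficient for a CLP to be optimal at every discount factor.

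## 8. CONCLUSIONS

The control limit form carries over from stationary to age-dependent deterioration, but monotone dependence on the discount factor does not. When $T^*$ and $N/T^*$ are large, the number of all CLPs is, on a logarithmic scale, the correct worst-case count of the optimal policies of one system. An arbitrarily small relaxation of the cost comparison condition already makes it coNP-complete to decide whether the control limit form holds for all discount factors.

These are worst-case results about exact optimality. In Theorems 3 and 4 the changes occur very close to $\alpha=1$ and involve very small cost differences, and Theorem 3 places no bound on the precision of the data. The results leave room for better sufficient conditions and for approximation guarantees.

Two counting questions remain open. One is the exponential growth rate of $K(n,n)$, which lies between $2$ and $4$. The other is the order of $K(N,T^*)$ when $N$ is fixed and the life span grows.
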